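# Privacy of Second-order Consensus with Constant Public Weights: Critical Damping, Szegő's Condition and a Cube-root Precision Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what one curious agent learns about a neighbor's initial state in second-order consensus, when the weights are constant and public and the initial states are independent Gaussian variables. Each message mixes a position with a velocity, and it has been suggested that this protects the sender whenever consensus is slow. We show that, if all modes are uniformly underdamped, an explicit estimator recovers the state at an exponential rate independent of the size of the network. For infinite networks we give a sufficient condition and a necessary condition for privacy, both of Szegő type. On a uniform lattice, privacy holds exactly when the highest mode is at least critically damped. On a chain with i.i.d. nonconstant weights, it almost surely fails. The dichotomy passes to large finite networks with a stability margin and noisy messages. For a critically weighted chain of length $N$, observed forever from one end with Gaussian noise $e^{-b}$, privacy disappears on the scale $b\asymp N^{1/3}$, and we find the exact crossover function.

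## 1 Introduction

Consensus protocols require agents to share information, and a curious participant may use it to reconstruct the states of others. The usual defenses inject randomness. Noise can be added to the messages, as in [3, 4, 5], or the weights can be randomized and hidden by homomorphic encryption, as in [2].

Without such defenses, privacy is a question of observability. Minimal polynomials give exact reconstruction procedures in finite networks [6], but their length in general grows with the number of agents. Estimation of an initial state from noisy observations at one node is studied in [7], and the residual variance of Gaussian data is used to measure privacy in [8].

Fang, Zamani and Chen [1] noticed that second-order agents have a further means of protection. A message contains only one combination of position and velocity, so it need not reveal the sender's state even when the weights are public. They constructed an estimator that succeeds when consensus is fast. From its divergence in the slow case, they concluded that slow consensus preserves privacy [1, Remark 2, Table 1 and Fig. 4].

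In this paper we ask when this mixing alone protects an agent in a large network, against every estimator. We take constant public weights, one curious agent and independent Gaussian initial states. The answer rests on the observation that the messages are a binomial transform of an undamped wave. There are three contributions.

The first is an estimator for networks whose modes all have damping ratio at most $\tau<1$. After $k$ messages its root mean square error is $O(k\tau^k)$, whatever the topology and size. Scaling the weights down slows consensus and *improves* this rate. The estimator succeeds in the slow example of [1], and its exponential rate is optimal on lattices.

The second is a spectral criterion for infinite networks. It shows that a uniform lattice protects an agent forever, with no noise and no secret weights, if and only if its highest mode reaches critical damping. Regular trees of degree at least three do not protect it for any gains. On a chain, arbitrarily small i.i.d. disorder in the public weights destroys the protection.

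The third concerns finite networks observed forever through noise. We show that the infinite-network dichotomy determines their behavior, under a uniform stability margin. For the critically weighted chain we compute the exact trade-off between length and precision.

Szegő's prediction theorem [11] and the invisibility of outgoing waves [14] are classical, and the discrete wave equation below has been used for graph clustering [9]. We are not aware of an earlier use of these ideas for consensus privacy.

Section 2 collects the tools. Section 3 contains the results and their proofs, Section 4 revisits the example of [1], and Section 5 concludes.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 2.1 Graph Theory

A network is a connected, undirected, locally finite graph, finite or infinite, with constant weights $a_{ij}>0$ on its edges and $\sup_i\sum_j a_{ij}<\infty$. Its Laplacian $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$ is a bounded nonnegative operator on $\ell^2$. We write $e_i$ for the coordinate vectors.

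The curious agent is Alice ($A$). Her neighbor set is $\mathbb N_A$, and Bob ($B$) belongs to it. The grounded Laplacian $L_A$ is obtained by deleting Alice's row and column. It is injective, and
$$\langle f,L_Af\rangle\ge\sum_{j\in\mathbb N_A}a_{Aj}f_j^2. \tag{1}$$
Its spectral measure at Alice's neighbors is the positive semidefinite matrix measure $M$ with
$$\langle e_i,f(L_A)e_j\rangle=\int f\,dM_{ij},\qquad i,j\in\mathbb N_A .$$
The density of its absolutely continuous part is denoted by $M'$.

### 2.2 Szegő's Theorem

Let $\nu$ be a finite positive measure on the unit circle $\mathbb T$, with absolutely continuous part $f\,d\omega/2\pi$. Szegő's theorem [11, Ch. 2] states that
$$\inf\Big\{\int|F|^2d\nu:\ F\text{ a polynomial},\ F(0)=1\Big\}=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\,d\omega\Big). \tag{2}$$
If $\nu$ has a bounded density, the infimum over the Hardy space $H^2$ is the same. If $\nu$ is invariant under conjugation, real coefficients suffice.

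We also use inner–outer factorization in $H^2$ and Mergelyan's theorem [12]. The latter says that, on a compact set with connected complement, a continuous function analytic in the interior is a uniform limit of polynomials.

## 3 Main Results

### 3.1 Second-order Systems as Waves

The protocol of [1], with gains $\gamma_2>\gamma_1>0$, is
$$p^{(k+1)}=p^{(k)}+v^{(k)},\qquad v^{(k+1)}=v^{(k)}-L\big(\gamma_1p^{(k)}+\gamma_2v^{(k)}\big). \tag{3}$$
A mode with Laplacian eigenvalue $\mu$ is asymptotically stable if and only if $0<\mu<\mu_s:=4/(2\gamma_2-\gamma_1)$ [10]. Put
$$\theta=\frac{\gamma_1}{\gamma_2},\qquad \rho=1-\theta,\qquad \kappa=\frac{\gamma_2^2}{\gamma_1},\qquad \mu_c=\frac4\kappa,\qquad s=p+\frac v\theta .$$
A mode has nonreal eigenvalues exactly when $0<\mu<\mu_c$. We call $\sqrt{\mu/\mu_c}$ its *damping ratio*. Since $(\gamma_2-\gamma_1)^2>0$, we always have $\mu_c<\mu_s$.

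In round $k$, Alice receives $u_{Aj}^{(k)}=\gamma_1a_{Aj}(s_j^{(k)}-s_A^{(k)})$ from each neighbor $j$, and so learns $s_j^{(k)}$. She follows the protocol and knows the network. The initial positions and velocities are independent centered Gaussian variables with variances $\sigma_p^2>0$ and $\sigma_v^2>0$.

**Definition 1.** Let $V_k$ be the conditional variance of $p_B^{(0)}$ given Alice's initial state and all her messages in rounds $0,\dots,k-1$. Bob is *private* if $V_\infty:=\lim_k V_k>0$.

For $k\ge1$ the conditional variance of $v_B^{(0)}$ is $\theta^2V_k$, so the definition covers the velocity too.

Define a wave by
$$W_0=p^{(0)},\qquad W_1=s^{(0)},\qquad W_{j+1}=(2I-\kappa L)W_j-W_{j-1}. \tag{4}$$
Let $X_j$ and $y_k$ be the restrictions of $W_j$ and $s^{(k)}$ to $\mathbb N_A$ when (4) and (3) are run with $L_A$ in place of $L$.

**Lemma 1.** *We have*
$$s^{(k)}=\sum_{j=0}^k\binom kj\rho^{k-j}\theta^jW_{j+1},\qquad W_{j+1}=\theta^{-j}\sum_{k=0}^j\binom jk(-\rho)^{j-k}s^{(k)}, \tag{5}$$
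*and the same relations link $y_k$ and $X_j$. Moreover, $V_k=\operatorname{Var}(X_0(B)\mid X_1,\dots,X_k)$.*

*Proof:* In the coordinates $(p,s)$, the update (3) is $\rho I+\theta U$, where
$$U(p,s)=\big(s,\ (2I-\kappa L)s-p\big).$$
The binomial theorem gives (5).

The agents other than Alice form a system governed by $L_A$, with input $s_A$. Thus the restriction of $s^{(k)}$ to $\mathbb N_A$ equals $y_k$ plus a known linear function of $s_A^{(0)},\dots,s_A^{(k-1)}$. By induction, Alice's information after $k$ rounds is equivalent to her initial state together with $y_0,\dots,y_{k-1}$. Her initial state is independent of all the $X_j$. ∎

Alice therefore sees a wave at times $1,2,\dots$ and must infer its value at time $0$.

**Remark 1.** The operator $U$ is invertible. With $N$ agents, the Cayley–Hamilton theorem gives $V_{2N}=0$, in the spirit of [6]. A finite network thus has no privacy against unlimited time and exact arithmetic. The question is whether the required time and precision stay bounded as the network grows.

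### 3.2 Disclosure Below Critical Damping

Let $\mathsf T_n$ be the Chebyshev polynomial of the first kind, and write $\mu(\omega)=\mu_c\sin^2(\omega/2)$.

**Theorem 1.** *Suppose $\|L\|\le\bar\mu<\mu_c$, and put $\tau=\sqrt{\bar\mu/\mu_c}$. For $n\ge1$ define*
$$\sum_{j=0}^{2n}q_j\zeta^j=2\tau^{2n}\zeta^n\,\mathsf T_n\Big(1+\frac{\zeta+\zeta^{-1}-2}{2\tau^2}\Big),\qquad \hat p_n=-\sum_{j=1}^{2n}q_jW_j(B).$$
*Alice can compute $\hat p_n$ from her own states and Bob's first $2n$ messages, knowing only the gains, $a_{AB}$ and $\bar\mu$. It satisfies*
$$V_{2n}\le\mathbb E\big(p_B^{(0)}-\hat p_n\big)^2\le4\tau^{4n}\Big(\frac{\sigma_p^2}{1-\tau^2}+\frac{n^2\sigma_v^2}{\theta^2}\Big).$$

*Proof:* Computability follows from (5). The leading coefficient of $\mathsf T_n$ is $2^{n-1}$, so $q_0=1$. Since $U+U^{-1}$ acts as $2I-\kappa L$ on each component,
$$p_B^{(0)}-\hat p_n=2\tau^{2n}\big[\mathsf T_n(I-2L/\bar\mu)\,W_n\big](B). \tag{6}$$
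The operator $\mathsf T_n(I-2L/\bar\mu)$ has norm at most one. Solving (4) gives $W_n=f_n(L)p^{(0)}+g_n(L)v^{(0)}/\theta$, where
$$f_n(\mu(\omega))=\frac{\cos((n-\frac12)\omega)}{\cos(\omega/2)},\qquad g_n(\mu(\omega))=\frac{\sin n\omega}{\sin\omega}.$$
On $[0,\bar\mu]$ we have $|f_n|^2\le(1-\tau^2)^{-1}$ and $|g_n|\le n$. Taking the variance of (6) gives the bound. ∎

**Remark 2.** Multiplying all weights of a finite underdamped network by $h<1$ slows consensus and replaces $\tau$ by $\sqrt h\,\tau$. For constant weights, the conclusion of [1, Remark 2] therefore fails. The error bound in [1, Theorem 2] is unaffected.

### 3.3 Privacy in Infinite Networks

For an integrable function $w\ge0$ and $0<\alpha\le\pi$, put
$$\mathcal S_\alpha(w)=\int_0^\alpha\log w(\mu(\omega))\,d\omega\in[-\infty,\infty).$$

**Theorem 2.**

*(i) Suppose $M'(\mu)\succeq w(\mu)gg^{\mathsf T}$ almost everywhere on $[0,\mu_c]$, where $g$ is a fixed real vector with $g_B\ne0$ and $\mathcal S_\pi(w)>-\infty$. Then Bob is private.*

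*(ii) Suppose $\mathcal S_\alpha(M'_{BB})=-\infty$, where either $\alpha<\pi$, or $\alpha=\pi$ and $\|L_A\|\le\mu_c$. Then $V_\infty=0$.*

*Proof:* For a polynomial $P=\sum_jP_j\zeta^j$ with coefficients in $\mathbb R^{\mathbb N_A}$, let $\mathcal E(P)=\operatorname{Var}\sum_jP_j^{\mathsf T}X_j$. By Lemma 1 and Gaussianity,
$$V_k=\min\{\mathcal E(P):\ P(0)=e_B,\ \deg P\le k\}.$$
Let $R_0(\mu)+R_1(\mu)\zeta$ be the remainder of $P$ modulo $\zeta^2-(2-\kappa\mu)\zeta+1$. By (4),
$$\sum_jP_j^{\mathsf T}X_j=\sum_{l=0}^1\Big\langle\sum_{i\in\mathbb N_A}R_{l,i}(L_A)e_i,\ W_l\Big\rangle .$$
The pairs $(W_0(i),W_1(i))$ are independent, with a common nonsingular covariance. Hence, with constants independent of $P$,
$$\mathcal E(P)\asymp\int R_0^{\mathsf T}\,dM\,R_0+\int R_1^{\mathsf T}\,dM\,R_1. \tag{7}$$
The roots $\zeta_\pm$ of the quadratic are $e^{\pm i\omega}$ when $\mu=\mu(\omega)$. When $\mu>\mu_c$, they are negative and reciprocal.

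(i) At $\mu=\mu(\omega)$ we have $P(e^{i\omega})=R_0+e^{i\omega}R_1$. Thus (7) gives
$$\mathcal E(P)\ge c\int_{-\pi}^{\pi}|g^{\mathsf T}P(e^{i\omega})|^2\,w(\mu(\omega))\,|\sin\omega|\,d\omega. \tag{8}$$
Since $g^{\mathsf T}P(0)=g_B$, formula (2) bounds this below by a positive constant.

(ii) Take $P=(1-\zeta^2)F(\zeta)e_B$, where $F$ is a real polynomial with $F(0)=1$. Since $\zeta_+\zeta_-=1$,
$$R_0=\big(F(\zeta_+)+F(\zeta_-)\big)e_B,\qquad R_1=-\big(\zeta_+F(\zeta_+)+\zeta_-F(\zeta_-)\big)e_B .$$
Hence $\mathcal E(P)\le C\int|F|^2d\nu$, where $\nu$ is the sum of the images of $M_{BB}$ under $\zeta_+$ and $\zeta_-$. This measure is carried by $\mathbb T\cup[-\Lambda,-1/\Lambda]$ for some $\Lambda>1$. Its density on $\mathbb T$ is
$$\nu'(\omega)=\tfrac12\mu_c|\sin\omega|\,M'_{BB}(\mu(\omega)).$$
If $\|L_A\|\le\mu_c$, then $\nu$ is carried by $\mathbb T$, and (2) finishes the proof.

Otherwise $F$ must also be made small on the segment. Fix $\alpha'\in(\alpha,\pi)$. We construct two functions on $\mathbb T$.

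First, there are smooth $\phi\ge0$, supported in $|\omega|\le\alpha'$, with $\int_{\mathbb T}e^{2\phi}d\nu\le C$ and arbitrarily large mean $t$. To see this, take $\min\{n,\frac12\log^+(1/\nu')\}$ on $|\omega|\le\alpha$. Set it to zero elsewhere, and also on a Lebesgue null set carrying the singular part of $\nu$. The integral is then at most $\nu(\mathbb T)+2\pi$, and the mean tends to infinity with $n$. Bounded approximation, almost everywhere for $\nu+d\omega$, makes the function smooth.

Second, the Poisson kernel at the point $-r$,
$$K_r(\omega)=\frac{1-r^2}{1+2r\cos\omega+r^2},$$
is strictly increasing in $|\omega|$ for $0<r<1$. Take a smooth $\psi\ge0$ of mean one, supported in $\alpha'<|\omega|\le\pi$ and positive at $\pi$. By continuity, its harmonic extension satisfies
$$\psi(-r)\ge K_r(\alpha')+c\qquad(1/\Lambda\le r\le1).$$
After mixing $\psi$ with a small multiple of the constant function $1$, we may also assume $\min\psi>0$.

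Let $F$ be the outer function with $\log|F|=\phi-t\psi$ on $\mathbb T$ and $F(0)=1$. It is continuous on the closed disc, and
$$\int_{\mathbb T}|F|^2d\nu\le Ce^{-2t\min\psi}.$$
On $[-1,-1/\Lambda]$ we have $\log|F(-r)|\le tK_r(\alpha')-t\psi(-r)\le-ct$. Extend $F$ to $[-\Lambda,-1]$ by the constant $F(-1)$. Then $\int|F|^2d\nu\to0$ as $t\to\infty$.

Mergelyan's theorem applies to the union of the closed disc and $[-\Lambda,-1]$, so $F$ can be replaced by a polynomial. Normalizing it at zero and taking real parts of its coefficients gives $V_\infty=0$. ∎

**Remark 3.** If the edge $AB$ is a bridge, then $M'\succeq M'_{BB}e_Be_B^{\mathsf T}$. Privacy is then equivalent to $\mathcal S_\pi(M'_{BB})>-\infty$, apart from one case that Theorem 2 leaves open: $\|L_A\|>\mu_c$ and the integral diverges only at $\omega=\pi$.

**Corollary 1.** *On $\mathbb Z^d$ with all weights equal to $a$, put $\tau=\sqrt{da\gamma_2^2/\gamma_1}$. Bob is private if and only if $\tau\ge1$. If $\tau<1$, then $V_k^{1/(2k)}\to\tau$.*

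*Proof:* Let $A=0$, $B=(1,0,\dots,0)$ and $g=(e_B-e_{-B})/\sqrt2$. Reflection of the first coordinate commutes with $L_A$, and $g$ spans the odd vectors supported on $\mathbb N_A$. Hence $M\succeq\nu_g\,gg^{\mathsf T}$, where $\nu_g$ is the spectral measure of $g$.

On odd functions, $L_A$ coincides with $L$. The Fourier transform shows that $\nu_g$ is the convolution of one semicircle law and $d-1$ arcsine laws, each on $[0,4a]$. Its density therefore satisfies
$$w(\mu)\ge c\,[\mu(4da-\mu)]^d\qquad\text{on }[0,4da].$$
Since $4da=\tau^2\mu_c$, Theorem 2(i) applies when $\tau\ge1$.

Let $\tau<1$. Theorem 1 gives the upper bound on the rate. For the lower bound, the arc $\{|\sin(\omega/2)|\le\tau\}$ has capacity $\tau$ and equilibrium measure
$$d\nu_{\rm eq}=\frac{\cos(\omega/2)\,d\omega}{2\pi\sqrt{\tau^2-\sin^2(\omega/2)}} .$$
Frostman's theorem [13] gives $\int\log|\zeta-z|\,d\nu_{\rm eq}(\zeta)\ge\log\tau$ for every $z\in\mathbb C$. Let $F=g^{\mathsf T}P$ have degree at most $k$. Factoring $\zeta^kF(1/\zeta)$ gives
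$$\int\log|F|\,d\nu_{\rm eq}\ge\log|g_B|+k\log\tau .$$
The logarithm of the ratio of the weight in (8) to the density of $\nu_{\rm eq}$ is $\nu_{\rm eq}$-integrable. Jensen's inequality in (8) now yields $V_k\ge c\tau^{2k}$. ∎

**Corollary 2.** *For all gains $\gamma_2>\gamma_1>0$, we have $V_\infty=0$ in the following cases:*

*(a) the spectrum of $L$ is bounded away from zero, as on an equally weighted regular tree of degree at least three;*

*(b) almost surely, on $\mathbb Z$ with i.i.d. nonconstant weights in a compact subset of $(0,\infty)$, drawn once and made public.*

*Proof:* In case (a), the spectrum of $L_A$ is also bounded away from zero. So $M'$ vanishes near zero, and Theorem 2(ii) applies.

For (b), we recall the standard proof that there is no absolutely continuous spectrum. In the variables $(f_i,\ a_{i-1,i}(f_i-f_{i-1}))$, the equation $Lf=\mu f$ has the i.i.d. transfer matrices
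$$\begin{pmatrix}1&1/a_{i,i+1}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\mu&1\end{pmatrix}\in SL_2(\mathbb R).$$
The group they generate contains a nontrivial shear, so it is unbounded. Only the horizontal line has a finite orbit under this shear, and the transfer matrices move that line when $\mu>0$. Thus no finite set of lines is invariant, and Furstenberg's theorem [15] gives a positive Lyapunov exponent for every $\mu>0$.

By the Ishii–Pastur theorem [16, Ch. 5], $L$ then almost surely has no absolutely continuous spectrum. The same holds for its finite-rank perturbation $L_A\oplus0$. Hence $M'=0$, and Theorem 2(ii) applies. ∎

### 3.4 Finite Networks with Noisy Messages

Suppose now that Alice reads $s_j^{(k)}+\varepsilon n_{j,k}$ from each neighbor, with independent standard Gaussian variables $n_{j,k}$. She uses these readings in her update, and all other operations are exact. For a finite network $\mathcal G$, let $V(\mathcal G,\varepsilon)$ be her conditional variance for $p_B^{(0)}$ after *infinitely many* rounds.

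For a deterministic initial state $x$ of the agents other than Alice, put
$$\|x\|_\sigma^2=\sum_i\big(p_i^2/\sigma_p^2+v_i^2/\sigma_v^2\big).$$
As in Lemma 1, Alice effectively observes $y_k$ plus the noise. The formula for a Gaussian posterior precision matrix gives
$$\frac1{V(\mathcal G,\varepsilon)}=\min\Big\{\|x\|_\sigma^2+\varepsilon^{-2}\sum_{k\ge0}|y_k(x)|^2:\ p_B=1\Big\}. \tag{9}$$

#### 3.4.1 Fixed Precision

**Theorem 3.** *Let $\mathcal G_N$ be finite networks whose Laplacians have norm at most $\bar\mu<\mu_s$. Suppose they coincide with an infinite network $\mathcal G$ on balls around Alice whose radii tend to infinity. Let $V_\infty$ refer to $\mathcal G$ with exact messages. Then*
$$\liminf_{N\to\infty}V(\mathcal G_N,\varepsilon)\ge c_0V_\infty\quad\text{for every }\varepsilon>0,\qquad \lim_{\varepsilon\to0}\limsup_{N\to\infty}V(\mathcal G_N,\varepsilon)\le V_\infty,$$
*where $c_0>0$ depends only on the gains, $\bar\mu$ and $\sigma_v/\sigma_p$.*

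*Proof:* Any fixed number of rounds involves only a fixed ball around Alice. Applying the best exact $k$-round estimator to the noisy data gives $V(\mathcal G_N,\varepsilon)\le V_k+C_k\varepsilon^2$ for large $N$. This proves the second assertion.

For the first, let $\Psi_\mu=\rho I+\theta U_\mu$ be the $2\times2$ update matrix of the mode $\mu$. For some $c<1/\bar\mu$,
$$\|(I-U_\mu)\Psi_\mu^k\|\le C(1-c\mu)^k\qquad(0\le\mu\le\bar\mu).$$
For small $\mu>0$, this follows from Lagrange interpolation at the eigenvalues $z_\pm=\rho+\theta e^{\pm i\omega}$, because $|z_\pm|^2=1-(\gamma_2-\gamma_1)\mu$ and $|1-z_\pm|\le|z_+-z_-|$. It extends to $\mu=0$ by continuity. For $\mu$ bounded away from zero, it follows from stability and compactness.

From now on $U$ is formed with $L_A$. By (1) and the spectral theorem, both on $\mathcal G$ and on $\mathcal G_N$ for large $N$,
$$\sum_{k\ge K}|y_k((I-U)x)|^2\le C\,\|(I-cL_A)^Kx\|_\sigma^2. \tag{10}$$

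Suppose $V_\infty>0$. The variance of a linear functional of the initial state is its squared dual norm for $\|\cdot\|_\sigma$. The projection theorem therefore gives a state $x$ on $\mathcal G$ with
$$p_B=1,\qquad X_j=0\ \ (j\ge1),\qquad \|x\|_\sigma^2=1/V_\infty .$$
The state $(I-U)x$ has the wave $W_j-W_{j+1}$, so it also has $p_B=1$ and $y_k\equiv0$.

Let $\tilde x$ be the truncation of $x$ to a large ball, and use $(I-U)\tilde x$ in (9). For fixed $K$ and large $N$, its first $K$ outputs on $\mathcal G_N$ agree with those on $\mathcal G$. Their energy is at most $C\|\tilde x-x\|_\sigma^2$, by (10) applied to $\tilde x-x$ and summed from time zero.

The remaining energy is at most $C\|(I-cL_A)^K\tilde x\|_\sigma^2$. For large $N$ this equals its value on $\mathcal G$, which tends to zero as $K\to\infty$ because $L_A$ is injective. Hence
$$\limsup_{N\to\infty}\frac1{V(\mathcal G_N,\varepsilon)}\le\|(I-U)\tilde x\|_\sigma^2+C\varepsilon^{-2}\|\tilde x-x\|_\sigma^2 .$$
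Letting $\tilde x\to x$ gives the bound $\|I-U\|_\sigma^2/V_\infty$, as required. ∎

For example, large $d$-dimensional tori with $\mu_c\le4da<\mu_s$ reach consensus. They also retain a variance whose lower bound, in the limit of large size, does not depend on the noise level.

#### 3.4.2 Growing Precision on a Chain

In a finite network the wave eventually returns to Alice. The next theorem determines how much precision she needs to use the echo.

**Theorem 4.** *Let $\mathcal G_N$ be the path $0,1,\dots,N$ with $A=0$, $B=1$ and all weights equal to $\gamma_1/\gamma_2^2$. Let $\varepsilon=e^{-b}$, where $N\to\infty$, $b\to\infty$ and $b^3/N\to\beta\in[0,\infty]$. Then*
$$V(\mathcal G_N,\varepsilon)\longrightarrow V_*\exp\Big(-\frac4{3\pi}\sqrt{\frac\beta\rho}\Big),\qquad V_*=\frac{4\sigma_p^2}{\Big(1+\sqrt{1+4\theta^2\sigma_p^2/\sigma_v^2}\Big)^2}.$$

*Proof:* Write $V=V(\mathcal G_N,\varepsilon)$ and first assume $0<\beta<\infty$. Put
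$$T=2N+1,\qquad \omega_0=\sqrt{b/(\rho N)},\qquad \ell=\sqrt{\beta/\rho},\qquad m=\frac{2\ell}{3\pi}.$$
Then $b\omega_0\to\ell$ and $\log T=o(b)$. We must show that $1/V\to e^{2m}/V_*$.

*Step 1: solving the wave equation.* Extend $p$ and $v$ to odd sequences on $\mathbb Z$ that change sign under translation by $T$. On such sequences, $2I-\kappa L_A$ acts as $f_i\mapsto f_{i-1}+f_{i+1}$. D'Alembert's formula, in which the other terms cancel by oddness, gives
$$X_j=p_j-p_{j-1}+v_j/\theta,\qquad X_{j+T}=-X_j\qquad(j\in\mathbb Z). \tag{11}$$
Let $H(\zeta)=\sum_{i=0}^{T-1}X_{-i}\zeta^i$. With $z=\rho+\theta\zeta$, formula (5) yields
$$\sum_{k\ge0}y_kz^{-k-1}=\frac1\theta\sum_{j\ge1}X_j\zeta^{-j}=-\frac{H(\zeta)}{\theta(1+\zeta^T)}. \tag{12}$$

The circle $|z|=1$ corresponds to
$$\Gamma=\{\zeta:\ |\zeta|^2=1+\rho|\zeta-1|^2\},$$
which encloses the unit disc and touches it at $1$. Uniformly for bounded $t$,
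$$|\zeta|^T=e^{bt^2+o(b)}\qquad(\zeta\in\Gamma,\ |\zeta-1|=|t|\omega_0). \tag{13}$$
We also have $|1+\zeta^T|\ge c|\zeta|^T/T$ on $\Gamma$. Indeed, if $|\zeta-1|\le1/(2T)$, then $|\zeta^T-1|\le\sqrt e-1$. Otherwise $1-|\zeta|^{-T}\ge c/T$.

*Step 2: invisible states of the half-line.* For a real $Q=\sum_{i\ge1}p_i\zeta^{i-1}\in H^2$, set $p_0=0$ and $v_i=-\theta(p_i-p_{i-1})$ for $i\ge1$, and extend both sequences oddly. These are exactly the square-summable states for which the first expression in (11) vanishes for all $j\ge1$. They satisfy
$$\sum_{i\ge0}X_{-i}\zeta^i=(1-\zeta^2)Q,$$
$$\|x\|_\sigma^2=\|Q\|_*^2:=\int_{-\pi}^\pi|Q(e^{i\omega})|^2\Big(\frac1{\sigma_p^2}+\frac{\theta^2|1-e^{i\omega}|^2}{\sigma_v^2}\Big)\frac{d\omega}{2\pi}.$$
The geometric mean of this weight is $1/V_*$. By (2), the infimum of $\|Q\|_*^2$ subject to $Q(0)=1$ is $1/V_*$.

*Step 3: $\limsup1/V\le e^{2m}/V_*$.* Fix $\eta>0$ and a real polynomial $Q_0$ with $Q_0(0)=1$. Choose a finite sum
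$$\Phi(\xi)=\sum_j\frac{h_j}{\xi+\delta-it_j},\qquad h_j>0,\quad\delta>0,$$
symmetric under $t_j\mapsto-t_j$, such that
$$\operatorname{Re}\Phi(it)>(1-t^2)_+\quad(t\in\mathbb R),\qquad \sum_jh_j<\frac4{3\pi}+\eta .$$
Such a sum exists because $\int(1-t^2)_+dt=4/3$. One takes a Riemann sum for the Poisson integral, at small height $\delta$, of a slightly larger continuous function with compact support.

Define
$$\xi=\frac2{\omega_0}\,\frac{1-\zeta}{1+\zeta},\qquad Q(\zeta)=Q_0(\zeta)\exp\big(b\Phi(2/\omega_0)-b\Phi(\xi)\big),\qquad G=(1-\zeta^2)Q.$$
Then $Q(0)=1$. On the unit disc $\operatorname{Re}\Phi(\xi)\ge0$, and $b\Phi(2/\omega_0)\to\frac\ell2\sum_jh_j$. Therefore
$$\limsup\|Q\|_*^2\le e^{2m+\ell\eta}\|Q_0\|_*^2. \tag{14}$$

The singularities of $Q$ lie at $1+\omega_0(\delta-it_j)+O(\omega_0^2)$. For large $N$, the variable $\xi$ stays a fixed distance from the poles of $\Phi$ whenever $\zeta$ is on or inside $\Gamma$, or $|\zeta|\le1+\delta\omega_0/2$. On these sets, $Q$ is analytic and $|Q|\le e^{C_1b}$.

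Fix $K$ with $K^2>C_1+2$, and consider $\zeta\in\Gamma$ with $|\zeta-1|=|t|\omega_0$. If $|t|\le K$, then $\xi=\pm it+o(1)$, so
$$|G|\le Ce^{-b(1-t^2)_+-cb}.$$
If $|t|>K$, then $|\zeta|^T\ge e^{bK^2-o(b)}$. Combining these bounds with (13) and the lower bound on $|1+\zeta^T|$ gives
$$\sup_\Gamma\Big|\frac{G}{1+\zeta^T}\Big|=o(\varepsilon). \tag{15}$$

Let $(\tilde p,\tilde v)$ be the half-line state associated with $Q$ in Step 2. Fold it onto the chain by
$$p_i=\sum_{n\in\mathbb Z}(-1)^n\tilde p_{i+nT},$$
and likewise for $v$. Cauchy's estimate gives $|\tilde p_{i+1}|\le e^{C_1b}(1+\delta\omega_0/2)^{-i}$. Since $N\omega_0\asymp b^2$, the coefficients with index at least $N$ have absolute sum $o(1)$. Thus $p_1\to1$ and $\|x\|_\sigma^2=\|Q\|_*^2+o(1)$.

By (11), the polynomial $H$ of the folded state agrees with $G$ at the roots of $1+\zeta^T$. So $(G-H)/(1+\zeta^T)$ is analytic in $|z|\le1$, whereas $H/(1+\zeta^T)$ contains only negative powers of $z$. The two functions are orthogonal on $|z|=1$.

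Parseval's identity, (12) and (15) now give $\sum_ky_k^2=o(\varepsilon^2)$. Insert $x/p_1$ into (9) and use (14). Letting $\eta\to0$ and optimizing $Q_0$ completes this step.

*Step 4: $\liminf1/V\ge e^{2m}/V_*$.* Let $x_N$ minimize (9), and let $H_N$ be its polynomial. By Step 3, the norms $\|x_N\|_\sigma$ and $\|H_N\|_{H^2}$ are bounded, and $|y_k(x_N)|\le C\varepsilon$ for all $k$.

Pass to a subsequence that realizes the lower limit and along which $x_N$, padded with zeros, converges weakly to a state $x$. By (5), $X_j(x_N)\to0$ for each fixed $j\ge1$. So $x$ comes from some $Q$ as in Step 2, with $Q(0)=1$. Moreover,
$$\|Q\|_*^2\le\liminf1/V, \tag{16}$$
and $H_N\to G=(1-\zeta^2)Q$ locally uniformly in the unit disc. We show that the echo forces an inner factor into $Q$.

Fourier inversion and (5) give
$$y_k=\frac1T\sum_{\lambda^T=-1}H_N(\lambda)\,\lambda\,(\rho+\theta\lambda)^k .$$
Since $|\rho+\theta\lambda|^2=1-\rho\theta|\lambda-1|^2$, we also have $|y_k|\le Ce^{-ck/T^2}$. The two bounds on $y_k$ give $\sum_k|y_k|\le CbT^2\varepsilon$. By (12),
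$$|H_N(\zeta)|\le e^{-b+o(b)}|\zeta|^T\qquad(\zeta\in\Gamma).$$
In the whole plane, $|H_N(\zeta)|\le C\sqrt T\max(1,|\zeta|)^T$.

For $|t|\le1$, the point $e^{it\omega_0}$ is within $O(\omega_0^2)$ of $\Gamma$. Let $\Omega$ be the intersection of the interior of $\Gamma$ with the disc of radius $\omega_0^{3/2}$ about this point. On all of $\partial\Omega$ we have $\log|H_N|\le bt^2+o(b)$. On $\partial\Omega\cap\Gamma$ we have $\log|H_N|\le bt^2-b+o(b)$.

The second set has harmonic measure $1-O(\omega_0^{1/2})$ at $e^{it\omega_0}$, by comparison with a half-disc. Subharmonicity therefore gives, uniformly in $|t|\le1$,
$$\log|H_N(e^{it\omega_0})|\le-b(1-t^2)+o(b). \tag{17}$$

Consider the singular inner function
$$S(\zeta)=\exp\Big(-m\,\frac{1+\zeta}{1-\zeta}\Big).$$
For fixed $|\zeta|<1$, bound $\log|H_N(\zeta)|$ by its Poisson integral over $\mathbb T$. Since $\frac{b\omega_0}{2\pi}\cdot\frac43\to m$, inequality (17) shows that the arc $|\omega|\le\omega_0$ contributes at most $\log|S(\zeta)|+o(1)$. By Jensen's inequality, the rest contributes at most $\frac12\log(1+\mathcal P[|H_N|^2](\zeta))$, where $\mathcal P$ denotes the Poisson integral. Hence
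$$|G(\zeta)/S(\zeta)|^2\le1+\liminf_N\mathcal P[|H_N|^2](\zeta).$$

By Fatou's lemma, the means of $|G/S|^2$ over circles are bounded, so $G/S\in H^2$. As $1-\zeta^2$ is outer, also $Q/S\in H^2$. This function has the same boundary modulus as $Q$, and its value at zero is $e^m$. Step 2 gives $\|Q\|_*^2\ge e^{2m}/V_*$, and (16) completes this step.

*Step 5: the endpoints.* The variance $V$ is nondecreasing in $\varepsilon$. Comparison with finite positive $\beta$ gives $V\to0$ when $\beta=\infty$, and $\liminf V\ge V_*$ when $\beta=0$. The argument for (16) needs only that $1/V$ is bounded and $\varepsilon\to0$. When $\beta=0$, it therefore gives $\limsup V\le V_*$. ∎

Table 1 summarizes the results.

| Network | Alice's remaining variance |
|---|---|
| Any network with damping ratios at most $\tau<1$ | $O(k^2\tau^{2k})$ after $k$ rounds |
| Uniform $\mathbb Z^d$, $da\gamma_2^2<\gamma_1$ | $(da\gamma_2^2/\gamma_1)^{k+o(k)}$ |
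| Uniform $\mathbb Z^d$, $da\gamma_2^2\ge\gamma_1$ | bounded away from zero |
| Uniform regular tree of degree at least three | tends to zero |
| $\mathbb Z$ with i.i.d. weights as in Corollary 2 | tends to zero almost surely |
| Critical chain, noise $e^{-b}$, $b\to\infty$, $b^3/N\to\beta$ | tends to $V_*e^{-\frac4{3\pi}\sqrt{\beta/\rho}}$ |

*Table 1. Privacy under constant public weights.*

## 4 Numerical Example

The slow example of [1] is a triangle $A,B,C$ with a fourth agent attached to $C$. With the data printed there, all weights are $0.08$, the gains are $\gamma_1=0.3$ and $\gamma_2=0.6$, and
$$p^{(0)}=(20,30,50,90),\qquad v^{(0)}=(30,-20,10,-40).$$
The Laplacian eigenvalues are $0$, $0.08$, $0.24$ and $0.32$, while $\mu_c=10/3$.

The estimator of [1] has error $2^k|p_B^{(k)}-p_A^{(k)}|$. This is unbounded, because the relevant mode has modulus about $0.963$. Theorem 1 applies with $\tau^2=0.096$, and evaluating (6) gives the following estimates of $p_B^{(0)}=30$.

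| Messages used | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Estimate | 15.600 | 29.390 | 30.221 | 30.000 | 29.999 |

For comparison, take the same gains on a long chain with weights $5/6$, and let $\sigma_v=\sigma_p/2$. One exact message leaves Alice with variance $0.5\,\sigma_p^2$. By Theorem 4, all her later messages reduce this only to $V_*\approx0.382\,\sigma_p^2$, asymptotically, when $1\ll b\ll N^{1/3}$.

## 5 Conclusion

With constant public weights and Gaussian initial states, recovering a neighbor's state in second-order consensus is a prediction problem for a wave. Slow convergence gives no protection. Uniform lattices give protection exactly from critical damping onward, while a spectral gap at zero or i.i.d. disorder on a chain removes it. On the critical finite chain, the protection lasts until the number of accurate digits reaches the order $N^{1/3}$.

The two conditions of Theorem 2 do not cover every network, and the exact crossover has been proved only for the critically weighted chain. Secret or time-varying weights are outside the scope of these results.

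## References

[1] W. Fang, M. Zamani and Z. Chen, "Secure and privacy preserving consensus for second-order systems based on Paillier encryption," arXiv:1805.01065, 2018.

[2] M. Ruan, H. Gao and Y. Wang, "Secure and privacy-preserving consensus," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] E. Nozari, P. Tallapragada and J. Cortés, "Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[5] M. Fereydounian, A. Mokhtari, R. Pedarsani and H. Hassani, "Provably private distributed averaging consensus: an information-theoretic approach," arXiv:2202.09398, 2022.

[6] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conference*, 2007.

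[7] M. Xue, E. Yeung, A. Rai, S. Roy, Y. Wan and S. Warnick, "Initial-condition estimation in network synchronization processes: algebraic and graphical characterizations of the estimator," *Complex Systems*.

[8] E. Mossel, N. Olsman and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

[9] T. Sahai, A. Speranzon and A. Banaszuk, "Hearing the clusters of a graph: a distributed algorithm," *Automatica*, vol. 48, 2012.

[10] D. Xie and S. Wang, "Consensus of second-order discrete-time multi-agent systems with fixed topology," *J. Math. Anal. Appl.*, vol. 387, 2012.

[11] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

[12] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] P. D. Lax and R. S. Phillips, *Scattering Theory*. Academic Press, 1967.

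[15] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[16] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*. American Mathematical Society, 2000.
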